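# A SHORT PROOF OF THE KITAMURA–OTSU–EVDOKIMOV MINIMAX THEOREM, WITH THE MOMENT BOUNDS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kitamura, Otsu and Evdokimov says that, among Fisher consistent regular estimators in a moment restriction model, the minimum Hellinger distance estimator has the smallest asymptotic maximum mean squared error over shrinking Hellinger neighborhoods. We give a short proof, based on a coupling and two elementary bounds on the objective function. The lower bound is proved as stated. Attainment is proved under a uniform moment bound on the neighborhood, and Fisher consistency and regularity along submodels with locally bounded second moments. The original proof uses such bounds, but the 2011 statement omits them, and examples show that it is false without them. For the trimmed estimator, attainment is proved on the whole Hellinger ball.

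*Keywords:* Coupling, Hellinger Distance, Minimax Risk. *JEL Classification Number:* C14.

## 1. Introduction

Let $P_0$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$, let $\Theta\subset\mathbb R^p$, and let $g:\mathcal X\times\Theta\to\mathbb R^m$ be a known function. Write $g_\theta=g(\cdot,\theta)$ and $Pf=\int f\,dP$. The parameter of interest $\theta_0$ is defined by

$$P_0\,g_{\theta_0}=0. \tag{1.1}$$

The observations $x_1,\dots,x_n$ come from a law $Q$ within Hellinger distance $r/\sqrt n$ of $P_0$. At this distance bias and sampling error have the same order, and an estimator may be judged by its largest mean squared error (MSE) as $Q$ varies.

For parametric models this approach goes back to Beran (1977); see also Rieder (1994). Kitamura, Otsu and Evdokimov (2013), henceforth KOE, carry it over to (1.1). Their main result, Theorem 3.2, identifies the minimax value as $(1+4r^2)B^*$, where $B^*$ is the efficiency bound, and states that the minimum Hellinger distance estimator (MHDE) attains it. We follow the numbering and wording of their manuscript of November 18, 2011. Their proof first constructs and expands a trimmed population functional, and then repeats the analysis for the sample. It uses ten auxiliary lemmas, a separate theorem on bias, infinite dimensional convex duality and the convolution theorem.

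Antoine and Dovonon (2021) obtain the same optimality for a related estimator. Andrews, Gentzkow and Shapiro (2020) and Armstrong and Kolesár (2021) explain the form of the answer: to first order, a divergence neighborhood moves the moments within an ellipsoid, and the MHDE has the same influence function as efficient GMM. That explanation starts from an asymptotically linear representation. Establishing the representation uniformly over Hellinger neighborhoods, whose members need not be contiguous alternatives, takes up most of KOE's proof. We know of no earlier complete proof shorter than theirs.

The proof given here has three steps.

1. Redraw from $P_0$ each observation at which $dQ/dP_0>4$. Only $O_p(1)$ observations change, and the new sample is contiguous to a sample from $P_0$. Textbook limit theorems therefore apply throughout the neighborhood (Lemma A.1).
2. Bound the sample objective from below by an explicit multiplier and from above by explicit weights. Pythagoras' theorem then linearizes the MHDE (Lemma A.2). No optimal multiplier, first order condition or Hellinger projection is analyzed.
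3. Obtain the lower bound from the Cauchy–Schwarz inequality along one bounded tilt of $P_0$.

The individual devices are known. Splitting off the set where a likelihood ratio is large is classical in contiguity theory (Oosterhoff and van Zwet (1979)). The trial multiplier comes from Newey and Smith (2004) and is also used by KOE. The weights are of the kind introduced by Back and Brown (1993), and the comparison with the minimizer of a linearized criterion follows Pakes and Pollard (1989). The variance inequality is that of Hammersley (1950) and Chapman and Robbins (1951). The tilt and the Cauchy–Schwarz bound on the bias are adapted from KOE. Our contribution is to combine these devices so that the population theory becomes unnecessary.

One qualification is needed. Part (ii) of KOE's theorem is false as literally worded in the 2011 manuscript, because its proof uses moment bounds that the statement leaves out. Section 3 makes these bounds explicit, in a form weaker than the one KOE's argument uses. Section 4 shows that they cannot be dropped.

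## 2. Preliminaries

**Definition 2.1.** *The Hellinger distance is $H(P,Q)=\{\int(dP^{1/2}-dQ^{1/2})^2\}^{1/2}$. With $F=\sup_{\theta\in\Theta}|g_\theta|$, $r>0$ and $\eta>2$, put*

$$\mathcal B_n=\{Q:H(Q,P_0)\le r/\sqrt n\},$$

$$\bar{\mathcal B}_n=\{Q\in\mathcal B_n:QF^\eta<\infty\},\qquad \mathcal B_n(\delta)=\{Q\in\mathcal B_n:QF^\eta\le\delta\}.$$

The set $\bar{\mathcal B}_n$ is the neighborhood (3.3) of KOE.

**Definition 2.2.** *Let*

$$D(P,\theta)=\sup\Big\{P\frac{\gamma'g_\theta}{1+\gamma'g_\theta}\;:\;\gamma\in\mathbb R^m,\ 1+\gamma'g_\theta>0\ \ P\text{-a.s.}\Big\},$$

*and let $T(P)$ minimize $D(P,\cdot)$ over $\Theta$. The MHDE is $\hat\theta=T(P_n)$, where $P_n$ is the empirical measure. The trimmed MHDE $\bar\theta$ is the same estimator computed from $g_\theta\,\mathbb I\{F\le m_n\}$, where $m_n=o(\sqrt n)$ and $nm_n^{-\eta}\to0$.*

**Remark 2.1.** Since $u/(1+u)=1-1/(1+u)$, the function $D$ is KOE's objective plus one, with the domain of $\gamma$ written out. Under Assumption 3.1 below, $D(P_n,\cdot)$ is lower semicontinuous on a compact set, so a minimizer exists. Any measurable choice may be used.

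**Remark 2.2.** Taking $\gamma=0$ shows that $D\ge0$. Since $u/(1+u)\le u$, we have $D(P,\theta)=0$ at every root of $Pg_\theta=0$. When roots exist, we take $T(P)$ to be one of them. This is automatic for $P_n$. For a population law some convention is unavoidable: if each $g_\theta$ has full support, only $\gamma=0$ is admissible and every $\theta$ is a minimizer.

Besides the Lindeberg central limit theorem, we use two textbook results.

**(U)** Suppose $a(x,\cdot)$ is continuous on a compact set for $P_0$-almost every $x$, and $P_0\sup_\theta|a_\theta|<\infty$. Then $P_0a_\theta$ is continuous in $\theta$, and $\sup_\theta|P_na_\theta-P_0a_\theta|=o_p(1)$ under $P_0$ (Newey and McFadden (1994, Lemma 2.4)).

**(C)** Suppose a parametric model is differentiable in quadratic mean at $P_0$, and the parameter of $Q_n$ is within $O(n^{-1/2})$ of that of $P_0$. Then $H(Q_n,P_0)=O(n^{-1/2})$, and $P_0^{\otimes n}(E_n)\to0$ implies $Q_n^{\otimes n}(E_n)\to0$ (van der Vaart (1998, Theorem 7.2 and Example 6.5)).

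## 3. Robust Estimation Theory

The target is $\tau(\theta_0)$ for a given function $\tau:\Theta\to\mathbb R$.

**Assumption 3.1.**

- **(i):** *The observations are iid.*
- **(ii):** *$\Theta$ is compact, and $\theta_0\in\operatorname{int}\Theta$ is the only root of $P_0g_\theta=0$.*
- **(iii):** *$g(x,\cdot)$ is continuous for each $x$, and $P_0F^\eta<\infty$ for some $\eta>2$.*
- **(iv):** *On a neighborhood $\mathcal N$ of $\theta_0$, $g(x,\cdot)$ is continuously differentiable $P_0$-a.s., and $P_0\sup_{\mathcal N}|\partial g_\theta/\partial\theta'|<\infty$.*
- **(v):** *$G=P_0\,\partial g_{\theta_0}/\partial\theta'$ has rank $p$, and $\Omega=P_0\,g_{\theta_0}g_{\theta_0}'$ is nonsingular.*
- **(vi):** *$\tau$ is differentiable at $\theta_0$, with gradient $c$.*

These conditions follow from KOE's Assumption 3.1. We do not need their fourth moment of $g$, their second moment of its derivative, or their bound on the derivative over the trimming set. Put $\Sigma=G'\Omega^{-1}G$ and $B^*=c'\Sigma^{-1}c$.

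**Definition 3.1.** *A regular submodel is a family $P_{\theta,\zeta}$, indexed by a Euclidean neighborhood of $(\theta_0,0)$, with $P_{\theta_0,0}=P_0$ and $P_{\theta,\zeta}\,g_\theta=0$. Its root densities must be continuously differentiable in $L^2$, with nonsingular information (Bickel, Klaassen, Ritov and Wellner (1993)). The parameter $\zeta$ may be absent. Write $Q_n=P_{\theta_n,\zeta_n}$ for sequences $(\theta_n,\zeta_n)=(\theta_0,0)+O(n^{-1/2})$. Along the submodel, a mapping $T_a$ from probability measures to $\Theta$ is*

- **(i):** ***Fisher consistent*** *if $\sqrt n(T_a(Q_n)-\theta_0)\to t$ whenever $\theta_n=\theta_0+t/\sqrt n$;*
- **(ii):** ***regular*** *if, under $Q_n$, $\sqrt n(T_a(P_n)-T_a(Q_n))$ has a limit law that is the same for all such sequences.*

For an estimator $\check\theta$ and a set of laws $\mathcal Q$, define the maximum truncated MSE

$$R_{n,b}(\check\theta,\mathcal Q)=\sup_{Q\in\mathcal Q}\int b\wedge n\big(\tau(\check\theta)-\tau(\theta_0)\big)^2\,dQ^{\otimes n}.$$

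**Theorem 3.1.** *Let Assumption 3.1 hold, let $r>0$, and let $\liminf_n\delta_n>P_0F^\eta$. Let $\mathcal S$ be the class of regular submodels on which $P_{\theta,\zeta}F^2$ is bounded near $(\theta_0,0)$.*

**(i):** *If $T_a$ is Fisher consistent and regular along every submodel in $\mathcal S$, then*

$$\lim_{b\to\infty}\liminf_{n\to\infty}R_{n,b}\big(T_a(P_n),\mathcal B_n(\delta_n)\big)\ge(1+4r^2)B^*.$$

*The same bound therefore holds over the larger sets $\bar{\mathcal B}_n$ and $\mathcal B_n$.*

**(ii):** *$T$ is Fisher consistent and regular along every submodel in $\mathcal S$. If $\delta_n=o(n^{\eta/2-1})$, and in particular if $\delta_n$ is constant, then*

$$\lim_{b\to\infty}\lim_{n\to\infty}R_{n,b}\big(\hat\theta,\mathcal B_n(\delta_n)\big)=(1+4r^2)B^*.$$

**(iii):** *For both $\mathcal Q_n=\bar{\mathcal B}_n$ and $\mathcal Q_n=\mathcal B_n$, the trimmed MHDE satisfies*

$$\lim_{b\to\infty}\lim_{n\to\infty}R_{n,b}(\bar\theta,\mathcal Q_n)=(1+4r^2)B^*.$$

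**Remark 3.1.** Part (i) contains KOE's Theorem 3.2(i). Their part (ii) asserts the equality for $\hat\theta$ over $\bar{\mathcal B}_n$. Step (A.9) of their proof needs $nm_n^{-\eta}\sup_QQF^\eta\to0$, but the supremum over $\bar{\mathcal B}_n$ is infinite when $F$ is unbounded. Because $m_n=o(\sqrt n)$, any neighborhood on which that step is valid has $\sup_QQF^\eta=o(n^{\eta/2-1})$, which is the condition in part (ii). When $F$ is bounded, $\bar{\mathcal B}_n=\mathcal B_n(\delta)$ for large $\delta$ and $\mathcal S$ contains every regular submodel, so their statement is recovered unchanged.

**Remark 3.2.** As we recall it, the journal version of KOE imposes a fixed bound $\delta$ and lets $\delta\to\infty$ after $n$. We have not verified that wording, and we claim no credit for this repair. A statement of that form follows from Theorem 3.1, which applies to each constant $\delta>P_0F^\eta$.

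**Remark 3.3.** KOE's proof of Fisher consistency applies their estimate (A.16) under the submodel, and so uses a bound on its $\eta$-th moments. The class $\mathcal S$ asks only for second moments.

## 4. Examples

Take $g(x,\theta)=x-\theta$, $\Theta=[-1,1]$ and $\tau(\theta)=\theta$. Let $\pi_u$ be the law on $\{-1,1\}$ with mean $u$, and let $P_0=\pi_0$. All of KOE's assumptions hold, and $B^*=1$. The MHDE equals the sample mean whenever the latter lies in $\Theta$.

**Example 4.1 (the bound on the neighborhood).** For $a,\kappa>0$ and $s\ge0$, let $Q_n$ put mass $\kappa/n$ at the point $a\sqrt n$ and distribute the rest according to $\pi_{s/\sqrt n}$. Then

$$nH^2(Q_n,P_0)\to\kappa+s^2/4,\qquad Q_nF^\eta\sim\kappa a^\eta n^{\eta/2-1}.$$

Under $Q_n$, $\sqrt n\,\hat\theta$ converges in law to $\xi+s+aY$, where $\xi\sim N(0,1)$ and $Y\sim\text{Poisson}(\kappa)$ are independent. This limit has second moment at least $1+s^2+a^2\kappa$.

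Taking $s=0$, $\kappa<r^2$ and $a$ arbitrarily large gives

$$\lim_{b\to\infty}\liminf_{n\to\infty}R_{n,b}(\hat\theta,\bar{\mathcal B}_n)=\infty.$$

The rate in part (ii) is also sharp. Given $\epsilon>0$, take $a=3$, $\kappa$ small and $s^2=4r^2-5\kappa$. Then $Q_n\in\mathcal B_n(\epsilon n^{\eta/2-1})$ eventually, and the second moment of the limit is at least $1+4r^2+4\kappa$.

**Example 4.2 (the bound on the submodels).** For small $\theta\ne0$ let

$$P_\theta=(1-\theta^4)\,\pi_{2\theta/(1-\theta^4)}+\theta^4N(-\theta^{-3},\theta^{-6}).$$

This law has mean $\theta$. The normal laws form a scale family, so the root density of the continuous part has $L^2$ norm $\theta^2$ and a derivative of norm $O(|\theta|)$. The submodel is therefore regular, with information $4$ at zero.

Under $P_{t/\sqrt n}$ the normal component is absent from the sample with probability tending to one. Hence $\sqrt n\,\hat\theta-t\xrightarrow{d}N(t,1)$. This limit depends on $t$, so $T$ cannot be both Fisher consistent and regular along this submodel.

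## 5. Conclusion

A sample from a shrinking Hellinger ball differs from a contiguous sample in $O_p(1)$ observations. When the moment function is $o_p(\sqrt n)$ at those observations, they have no first order effect, and the minimax theorem reduces to ordinary GMM asymptotics and the Cauchy–Schwarz inequality. Either a uniform moment bound or trimming secures this condition. With neither, the MHDE can have infinite asymptotic maximum MSE.

## References

Andrews, I., M. Gentzkow, and J. M. Shapiro (2020): "On the informativeness of descriptive statistics for structural estimates," *Econometrica*, 88, 2231–2258.

Antoine, B., and P. Dovonon (2021): "Robust estimation with exponentially tilted Hellinger distance," *Journal of Econometrics*, 224, 330–344.

Armstrong, T. B., and M. Kolesár (2021): "Sensitivity analysis using approximate moment condition models," *Quantitative Economics*, 12, 77–108.

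Back, K., and D. P. Brown (1993): "Implied probabilities in GMM estimators," *Econometrica*, 61, 971–975.

Beran, R. (1977): "Minimum Hellinger distance estimates for parametric models," *Annals of Statistics*, 5, 445–463.

Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993): *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Chapman, D. G., and H. Robbins (1951): "Minimum variance estimation without regularity assumptions," *Annals of Mathematical Statistics*, 22, 581–586.

Hammersley, J. M. (1950): "On estimating restricted parameters," *Journal of the Royal Statistical Society B*, 12, 192–240.

Kitamura, Y., T. Otsu, and K. Evdokimov (2013): "Robustness, infinitesimal neighborhoods, and moment restrictions," *Econometrica*, 81, 1185–1201. Manuscript version with supplement, November 18, 2011.

Newey, W. K., and D. McFadden (1994): "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4. Elsevier, pp. 2111–2245.

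Newey, W. K., and R. J. Smith (2004): "Higher order properties of GMM and generalized empirical likelihood estimators," *Econometrica*, 72, 219–255.

Oosterhoff, J., and W. R. van Zwet (1979): "A note on contiguity and Hellinger distance," in *Contributions to Statistics*, ed. by J. Jurečková. Reidel, pp. 157–166.

Pakes, A., and D. Pollard (1989): "Simulation and the asymptotics of optimization estimators," *Econometrica*, 57, 1027–1057.

Rieder, H. (1994): *Robust Asymptotic Statistics*. Springer.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.

# APPENDIX

## A.1 Proofs of Main Results

**Notation.** Replacing $g$ by $\Omega^{-1/2}g$ changes neither $T$ nor $\Sigma$, so we assume $\Omega=I$. We keep the original $F$, which still bounds $|g_\theta|$ up to a constant. With $K=\Sigma^{-1}G'$ we have $KG=I$, $KK'=\Sigma^{-1}$ and $|K'c|^2=B^*$.

Let $g_i(\theta)$ denote $g(x_i,\theta)$ in the untrimmed case and $g(x_i,\theta)\mathbb I\{F(x_i)\le m_n\}$ in the trimmed case. Put

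$$Z_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n g_i(\theta),\qquad \Omega_n(\theta)=\frac1n\sum_{i=1}^n g_i(\theta)g_i(\theta)'.$$

The two lemmas of Section A.2 apply to any sequence $Q_n\in\mathcal B_n$ under which

$$\max_{i\le n}\sup_{\theta\in\Theta}|g_i(\theta)|=o_p(\sqrt n). \tag{A.1}$$

In the trimmed case (A.1) always holds. In the untrimmed case it holds if $Q_nF^\eta=o(n^{\eta/2-1})$, and in particular under $P_0$, because

$$Q_n^{\otimes n}\Big\{\max_iF(x_i)>\epsilon\sqrt n\Big\}\le\epsilon^{-\eta}n^{1-\eta/2}Q_nF^\eta.$$

### A.1.1. Proof of Theorem 3.1(i)

We may assume $c\neq0$. Take a bounded function $k:\mathcal X\to\mathbb R^m$ with $P_0k=0$ that is close to $g_{\theta_0}$ in $L^2(P_0)$. Then $P_0g_{\theta_0}k'$ is close to $I$, and for $\theta$ near $\theta_0$ we can define

$$\frac{dP_\theta}{dP_0}=1+\beta(\theta)'k,\qquad \beta(\theta)=-(P_0\,g_\theta k')^{-1}P_0\,g_\theta .$$

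By construction $P_\theta g_\theta=0$. The function $\beta$ is continuously differentiable with $\beta(\theta_0)=0$, so the density lies in $[1/2,2]$ near $\theta_0$. As $k\to g_{\theta_0}$, the derivative $\dot\beta=\partial\beta(\theta_0)/\partial\theta'$ tends to $-G$, and the information $J=\dot\beta'(P_0kk')\dot\beta$ tends to $\Sigma$. So for $k$ close enough, this family belongs to $\mathcal S$.

Put $\sigma^2=c'J^{-1}c$ and $t=J^{-1}c/\sigma$, so that $t'Jt=1$ and $c't=\sigma$. For $|s|<2r$ let $Q_{n,s}=P_{\theta_0+st/\sqrt n}$. Its density tends to one uniformly, and

$$\chi_n^2:=P_0\Big(\frac{dQ_{n,s}}{dP_0}-1\Big)^2=\frac{s^2+o(1)}n,\qquad H^2(Q_{n,s},P_0)=\frac{s^2+o(1)}{4n}.$$

Hence $Q_{n,s}\in\mathcal B_n(\delta_n)$ eventually. Fisher consistency, regularity and the delta method give

$$S_n:=\sqrt n\big(\tau(T_a(P_n))-\tau(\theta_0)\big)\xrightarrow{d}W+s\sigma\quad\text{under }Q_{n,s}, \tag{A.2}$$

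where the law of $W$ does not depend on $s$.

Let $\phi(u)=(-L)\vee(u\wedge L)$, and write $E_s$ for expectation under $Q_{n,s}^{\otimes n}$. The Cauchy–Schwarz inequality gives

$$\big(E_s\phi(S_n)-E_0\phi(S_n)\big)^2\le\big((1+\chi_n^2)^n-1\big)\,E_0\phi(S_n)^2 .$$

Letting $n\to\infty$, we obtain for $s\ne0$

$$\big(E[\phi(W+s\sigma)-\phi(W)]\big)^2\le(e^{s^2}-1)\,EW^2.$$

The integrand on the left is bounded by $|s|\sigma$ and tends to $s\sigma$ as $L\to\infty$. Thus $s^2\sigma^2\le(e^{s^2}-1)EW^2$, and letting $s\to0$ gives $EW^2\ge\sigma^2$.

Finally, average the risks at $Q_{n,s}$ and $Q_{n,-s}$. By (A.2) and monotone convergence, the left side of (i) is at least

$$\tfrac12E(W+s\sigma)^2+\tfrac12E(W-s\sigma)^2=EW^2+s^2\sigma^2\ge(1+s^2)\sigma^2.$$

Let $s\uparrow2r$, and then let $k\to g_{\theta_0}$, so that $\sigma^2\to B^*$. ∎

### A.1.2. Proof of Theorem 3.1(ii) and (iii)

*Fisher consistency and regularity.* Let $Q_n=P_{\theta_n,\zeta_n}$ be as in Definition 3.1, for a submodel in $\mathcal S$. By (C), $Q_n\in\mathcal B_n$ for some $r$, and (A.1) carries over from $P_0$ to $Q_n$. Both lemmas therefore apply.

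Let $\vartheta_n$ be any root of $Q_ng_\theta=0$, and put $h_n=\sqrt n(\vartheta_n-\theta_0)$. The vector $Z_n(\vartheta_n)$ has mean zero and bounded second moments. By Lemma A.1, $h_n$ is bounded and

$$Z_n(\vartheta_n)-(\mu_n+Gh_n)\xrightarrow{d}N(0,I).$$

The left side is bounded in $L^2$, so its mean tends to zero. Hence $\mu_n+Gh_n\to0$, and $h_n=-K\mu_n+o(1)$.

Both $\theta_n$ and $T(Q_n)$ are such roots. It follows that $\sqrt n(T(Q_n)-\theta_n)\to0$, which gives Fisher consistency. Lemma A.2 then gives regularity:

$$\sqrt n\big(\hat\theta-T(Q_n)\big)=-K\big(Z_n(\theta_0)-\mu_n\big)+o_p(1)\xrightarrow{d}N(0,\Sigma^{-1}).$$

*The maximum MSE.* Write $R_{n,b}$ for any one of the maximum risks in (ii) and (iii). Let $\psi_b(a)=E[b\wedge(W+a)^2]$ with $W\sim N(0,B^*)$. This function is continuous. It is nondecreasing in $|a|$, because each probability $\Pr\{|W+a|>u\}$ is.

Choose $Q_n$ in the relevant neighborhood with risk within $1/n$ of $R_{n,b}$. Then (A.1) holds. By Lemma A.2 and the delta method, $\sqrt n$ times the error in estimating $\tau(\theta_0)$ equals $-c'KZ_n(\theta_0)+o_p(1)$. By Lemma A.1(i), every subsequence has a further subsequence along which this converges in law to $W+a$ for some $|a|\le2r\sqrt{B^*}$. Therefore

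$$\limsup_nR_{n,b}\le\psi_b(2r\sqrt{B^*}).$$

If $c=0$ the proof is complete. Otherwise, the first part of this proof shows that (A.2) holds for $\hat\theta$ with $W\sim N(0,B^*)$. By Lemma A.2 it also holds for $\bar\theta$, since under $Q_{n,s}$ the probability that any observation is trimmed is at most $2nm_n^{-\eta}P_0F^\eta\to0$. Thus $\liminf_nR_{n,b}\ge\psi_b(s\sigma)$, where $s\sigma$ can be taken arbitrarily close to $2r\sqrt{B^*}$. We conclude that

$$\lim_{n\to\infty}R_{n,b}=\psi_b(2r\sqrt{B^*}),$$

and this increases to $(1+4r^2)B^*$ as $b\to\infty$. ∎

## A.2 Auxiliary Lemmas

**Lemma A.1.** *Let Assumption 3.1 hold, and let the sample come from $Q_n\in\mathcal B_n$ and satisfy (A.1). Let $\vartheta_n\in\Theta$ be any random sequence, and put $h_n=\sqrt n(\vartheta_n-\theta_0)$. Then:*

- **(i):** *$Z_n(\theta_0)-\mu_n\xrightarrow{d}N(0,I)$ for constants $\mu_n$ with $\limsup_n|\mu_n|\le2r$.*
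- **(ii):** *$\Omega_n(\vartheta_n)=O_p(1)$.*
- **(iii):** *If $h_n=O_p(1)$, then $Z_n(\vartheta_n)=Z_n(\theta_0)+Gh_n+o_p(1)$ and $\Omega_n(\vartheta_n)=I+o_p(1)$.*
- **(iv):** *If $Z_n(\vartheta_n)=O_p(1)$, then $h_n=O_p(1)$.*

**Proof.** *The coupling.* Let $p_0$ and $q$ be densities of $P_0$ and $Q_n$ with respect to $P_0+Q_n$. Put $A=\{q>4p_0\}$. Let $\rho=q/p_0$ off $A$, with $0/0=0$, and let $\rho=0$ on $A$. On $A$, both $q/4$ and $p_0$ are at most $(\sqrt q-\sqrt{p_0})^2$. Hence

$$Q_n(A)\le4r^2/n,\qquad P_0(\sqrt\rho-1)^2\le r^2/n,\qquad0\le\rho\le4. \tag{A.3}$$

Set $y_i=x_i$ if $x_i\notin A$, and otherwise draw $y_i$ independently from $P_0$. The $y_i$ are iid with $P_0$-density

$$f=\rho+Q_n(A)=1+\rho-P_0\rho\le5.$$

By (A.3), $P_0f^2-1=\operatorname{Var}_{P_0}(\rho)\le P_0(\rho-1)^2\le9r^2/n$. So for every event $E$, the Cauchy–Schwarz inequality gives

$$\Pr\{(y_1,\dots,y_n)\in E\}^2\le(P_0f^2)^n\,P_0^{\otimes n}(E)\le e^{9r^2}P_0^{\otimes n}(E).$$

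Every statistic that is $o_p(1)$ under $P_0$ is therefore $o_p(1)$ for the $y_i$. In particular (U) holds for the $y_i$, and $\max_iF(y_i)=o_p(\sqrt n)$.

We have $g_i(\cdot)=g(y_i,\cdot)$ unless $x_i\in A$ or, in the trimmed case, $F(y_i)>m_n$. The expected numbers of these two kinds of index are at most $4r^2$ and $5nm_n^{-\eta}P_0F^\eta=o(1)$. So only $O_p(1)$ terms differ, and in both samples the moment functions are uniformly $o_p(\sqrt n)$. Replacing $g_i(\theta)$ by $g(y_i,\theta)$ thus changes $Z_n$ and $\Omega_n$ by $o_p(1)$, uniformly on $\Theta$. We make this replacement for the rest of the proof.

*Proof of (i).* Write $g_0=g_{\theta_0}$. The bound $f\le5$ gives the Lindeberg condition for $g_0(y_i)$. Since also $f\to1$ in $P_0$-probability, the covariance matrix of $g_0(y_i)$ tends to $I$. The central limit theorem therefore holds with centering

$$\mu_n=\sqrt n\,P_0[fg_0]=\sqrt n\,P_0\big[(\sqrt\rho-1)(\sqrt\rho+1)g_0\big],$$

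where we used $P_0g_0=0$. For a unit vector $a$, (A.3) and the Cauchy–Schwarz inequality give

$$(a'\mu_n)^2\le r^2\,a'P_0\big[(\sqrt\rho+1)^2g_0g_0'\big]a.$$

The matrix on the right tends to $4I$ by dominated convergence.

*Proof of (ii)–(iv).* Applying (U) to $g_\theta g_\theta'$ proves both claims about $\Omega_n$. Next apply (U) to $\partial g_\theta/\partial\theta'$ on a closed ball around $\theta_0$, and integrate along the segment from $\theta_0$ to $\vartheta_n$. Whenever $\vartheta_n\xrightarrow{p}\theta_0$, this gives

$$Z_n(\vartheta_n)=Z_n(\theta_0)+(G+o_p(1))h_n, \tag{A.4}$$

which completes (iii).

If $Z_n(\vartheta_n)=O_p(1)$, then (U) applied to $g_\theta$ shows that $P_0g_\theta$, evaluated at $\vartheta_n$, is $o_p(1)$. This function is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, so $\vartheta_n\xrightarrow{p}\theta_0$. Now (A.4), part (i) and the rank condition give $h_n=O_p(1)$. ∎

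**Lemma A.2.** *Under the conditions of Lemma A.1,*

$$\sqrt n(\hat\theta-\theta_0)=-KZ_n(\theta_0)+o_p(1).$$

*In the trimmed case the same holds for $\bar\theta$.*

**Proof.** Write $\hat\theta$ for either estimator. It minimizes

$$D_n(\theta)=\sup_\lambda\sum_{i=1}^n\frac{u_i}{1+u_i},\qquad u_i=\frac{\lambda'g_i(\theta)}{\sqrt n},$$

where $\lambda$ ranges over the vectors for which every $u_i>-1$. Put

$$\tilde\theta=\theta_0-KZ_n(\theta_0)/\sqrt n,\qquad V=(I-GK)Z_n(\theta_0).$$

Then $V=O_p(1)$ and $G'V=0$. With probability tending to one $\tilde\theta\in\Theta$, and the inequalities below are understood to hold with probability tending to one.

*Upper bound.* In this paragraph, evaluate $g_i$, $Z_n$ and $\Omega_n$ at $\tilde\theta$. By Lemma A.1(iii), $Z_n=V+o_p(1)$ and $\Omega_n=I+o_p(1)$. Put $v_i=Z_n'\Omega_n^{-1}g_i/\sqrt n$. By (A.1), $\max_i|v_i|=o_p(1)$, so we may define $w_i=\sqrt{1-v_i}$. These weights satisfy

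$$\sum_iw_i^2g_i=\sqrt n\,Z_n-\sqrt n\,\Omega_n\Omega_n^{-1}Z_n=0.$$

For $u>-1$ and any $w$,

$$\frac u{1+u}\le(1-w)^2+w^2u,$$

since the right side exceeds the left by $(w(1+u)-1)^2/(1+u)$. Sum this over $i$. For every admissible $\lambda$ the terms $w_i^2u_i$ add to zero. Since $\sum_iv_i^2=Z_n'\Omega_n^{-1}Z_n$, we get

$$D_n(\hat\theta)\le D_n(\tilde\theta)\le\sum_i\frac{v_i^2}{(1+w_i)^2}=\tfrac14|V|^2+o_p(1). \tag{A.5}$$

*Lower bound.* For any random $\lambda=O_p(1)$, (A.1) gives $\max_i|u_i|=o_p(1)$ at $\hat\theta$. The identity $u/(1+u)=u-u^2/(1+u)$ and Lemma A.1(ii) yield

$$D_n(\hat\theta)\ge\lambda'Z_n(\hat\theta)-\lambda'\Omega_n(\hat\theta)\lambda+o_p(1). \tag{A.6}$$

First take $\lambda$ to be a unit vector with $\lambda'Z_n(\hat\theta)=|Z_n(\hat\theta)|$. Then (A.5) and (A.6) show that $Z_n(\hat\theta)=O_p(1)$. By Lemma A.1(iv) and (iii),

$$Z_n(\hat\theta)=V+G\sqrt n(\hat\theta-\tilde\theta)+o_p(1),\qquad\Omega_n(\hat\theta)=I+o_p(1).$$

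Now take $\lambda=Z_n(\hat\theta)/2$ in (A.6). Since $G'V=0$,

$$D_n(\hat\theta)\ge\tfrac14|V|^2+\tfrac14\big|G\sqrt n(\hat\theta-\tilde\theta)\big|^2+o_p(1).$$

Comparison with (A.5) and the rank condition give $\sqrt n(\hat\theta-\tilde\theta)=o_p(1)$. ∎
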